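# Speed Versus Structural Complexity of Tuning-Free Recurrent Neural Networks for Constrained Least Absolute Deviation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent neural networks for least absolute deviation (LAD) problems are meant to run with constant connections, without clocks, restarts or tuning circuits. We determine how fast such networks can be. Suppose that the data are normalized, the primal–dual solution is unique, and the error-bound constant $\mu$ is known only to lie in $[1/K,1]$. The networks NN-I and NN-II of Hu, Sun and Zhang can converge at a rate as low as $\mu^2/2$, whereas restarted digital algorithms attain order $\mu$. We show that $\ell$ copies of one feedforward module, joined by constant linear connections, attain the rate $c\mu/(\ell^{22}K^{1/(2\ell)})$ for all these $\mu$ at once. The estimate holds for initial states within half the radius of the error bound. Conversely, every stable and exact linear wiring of $\ell$ modules, with $N$ banks of integrators and gain $G$, loses a factor of at least $cK^{1/(2\ell)}/(N^2G)$, and at least $c(\log K)/G$, in the rate of its state on some instance. The exponent $1/(2\ell)$ is therefore optimal. Among networks of polylogarithmic size and gain, order $\log K/\log\log K$ modules are necessary and sufficient for a polylogarithmic loss. For arbitrary rewirings of the elementary blocks, the lower bound holds with half the exponent. The rate bounds also hold in discrete time.**

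***Index Terms*—Acceleration, convergence rate, least absolute deviation (LAD), lower bound, monotone operator, recurrent neural network (RNN).**

## I. Introduction

The subject of this paper is the constrained LAD problem

$$\min\ \|Ax-b\|_1\quad\text{subject to}\quad Cx\in\Omega,\ x\in X, \tag{1}$$

where $A\in\Re^{m\times n}$, $C\in\Re^{r\times n}$, and $X,\Omega$ are nonempty closed boxes, possibly unbounded.

Hu, Sun and Zhang [1] solved (1) with several RNNs that share the same blocks and differ in their connections. Like earlier LAD networks [2], these need no circuit that adjusts parameters during the run. The convergence rates were left open in [1]. The simulations there showed that a larger network, obtained from [3], sometimes settles sooner than a smaller one. This suggests that hardware can be traded for speed.

The relevant measure of difficulty is the error-bound constant $\mu$ defined in Section II. The primal–dual hybrid gradient (PDHG) method [4] has a worst-case rate of order $\mu^2$ on linear programs, and restarts improve this to order $\mu$ [5], [6]. That order is optimal even for linear systems [7]. Known accelerations use the value of $\mu$ or a similar quantity [8], time-dependent coefficients [9], [10], or tests that trigger restarts [5], [6], [11]. An untuned circuit with constant connections has none of these. Indeed, obstructions to acceleration are known for fixed methods with prescribed coefficients [12], [13].

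We therefore ask two questions.

1. Can a network with constant connections approach the rate $\mu$ without knowing $\mu$?
2. How much hardware does each gain in speed cost?

We answer both for problems with a unique primal–dual solution. A network designed for $\mu\in[1/K,1]$ is said to have *overhead* $H$ if its rate is at least $\mu/H$ throughout that range. NN-I and NN-II have overhead at least $2K$. With $\ell$ modules, the best overhead is $K^{1/(2\ell)}$, up to factors polynomial in the size and gain of the network. Thus the exponent depends on the number of copies of the weights, and a bounded number of extra integrators cannot lower it further.

The construction runs several oscillating modes at slightly different speeds and lets them damp one another. This resembles amplitude death in coupled oscillators [14]. The upper bound combines multipliers of Zames–Falb type for repeated nonlinearities [15], [16] with a compensating matrix in the sense of Shizuta and Kawashima [17]. The lower bound reduces to rational approximation of the sign function and ends with an alternation argument of the Chebyshev–Zolotarev kind [18].

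Section II formulates the problem, and Section III presents the network. Section IV proves its stability and rate. Section V gives the lower bounds, Section VI treats special cases, and Section VII concludes. Throughout, $c$ denotes a positive absolute constant, and $\lesssim$ hides absolute constants only.

## II. Problem Formulation

Let $Y=[-1,1]^m$, and let $g_X,g_Y,g_\Omega$ be the projections onto the three boxes. Let $\Theta$ be the matrix obtained by stacking $A$ on $-C$. Dividing $A,b,C,\Omega$ by a common constant does not change the minimizers, so we assume $\|\Theta\|_2\le1$.

For $u=(x,y,z)\in\Re^{n+m+r}$, define the *module*

$$F(u)=2\,(x-\bar x,\ y-\bar y,\ C\tilde x-\bar z), \tag{2}$$

where

$$\bar x=g_X\big(x-\tfrac12A^Ty+\tfrac12C^Tz\big),\qquad \tilde x=2\bar x-x,$$

$$\bar y=g_Y(y+A\tilde x-b),\qquad \bar z=g_\Omega(C\tilde x-z).$$

It uses the same amplifiers and weight blocks as NN-I. When $X=\Re^n$, the system $\dot u=-F(u)$ is exactly NN-I with unit time constant.

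Let $\mathcal H$ be $\Re^{n+m+r}$ with the inner product given by the positive definite matrix

$$\Sigma=\begin{pmatrix}2I&-\Theta^T\\-\Theta&I\end{pmatrix}.$$

Norms of signals are taken in $\mathcal H$ or its powers. The matrix $\Sigma$ is used only in the analysis. The following fact is standard for PDHG [19].

**Lemma 1:** A point $x$ solves (1) if and only if $F(x,y,z)=0$ for some $y,z$. Moreover,

$$\langle F(u)-F(u'),u-u'\rangle\ge\tfrac12\|F(u)-F(u')\|^2\quad\forall u,u'. \tag{3}$$

*Proof:* Put $v=(y,z)$, and let $\varphi(v)=b^Ty+\sup_{s\in\Omega}(-z^Ts)$ for $y\in Y$ and $+\infty$ otherwise. The operator

$$\mathcal M(x,v)=\big(N_X(x)+\Theta^Tv,\ \partial\varphi(v)-\Theta x\big)$$

is monotone, where $N_X$ is the normal cone. Its zeros are the optimality conditions in [1, Theorem 1]. For $u^+=u-F(u)/2$, the definitions of the three projections give $\Sigma(u-u^+)\in\mathcal M(u^+)$. Monotonicity then gives (3) and shows that $F$ and $\mathcal M$ have the same zeros. ■

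We assume that (1) is solvable. An instance satisfies the *error bound* with constants $\mu\in(0,1]$ and $R>0$ if, for a zero $u^*$ of $F$,

$$\|F(u)\|\ge\mu\|u-u^*\|\quad\text{whenever }\|u-u^*\|\le R. \tag{4}$$

The zero set is convex, so (4) forces $u^*$ to be unique. Conversely, $F$ is piecewise affine. Hence, if $u^*$ is unique, then (4) holds for every $R$ with some $\mu>0$.

Real matrices act blockwise on tuples of vectors in $\mathcal H$. For $U=(U_1,\dots,U_\ell)$, write $F(U)=(F(U_1),\dots,F(U_\ell))$.

**Definition 1:** A *module network* with $\ell$ modules and $N$ banks of integrators is a system

$$\dot\xi=M_1\xi+M_2F(U),\qquad U=M_3\xi+M_4F(U),\qquad \xi\in\mathcal H^N. \tag{5}$$

The real matrices $M_i$ are constant and independent of the instance. The matrix $M_4$ is strictly lower triangular, so modules may be cascaded but algebraic loops are excluded. The output is the $x$-part of a fixed linear combination of the states and module outputs. The *gain* is

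$$G=\max\Big\{1,\max_{\nu\in\mathbb C,\,|\nu|\le2}\|M(\nu)\|_2\Big\},\qquad M(\nu)=M_1+\nu M_2(I-\nu M_4)^{-1}M_3 .$$

The gain must enter any lower bound, since multiplying the right side of (5) by a constant rescales time.

**Definition 2:** A network is *admissible* if, on every instance, each equilibrium is Lyapunov stable and outputs a solution. It has *overhead* $H\ge1$ on $[1/K,1]$ if the following holds. Whenever (4) is satisfied for some $\mu\in[1/K,1]$ and some $R$, each equilibrium attracts all nearby states with error $O(e^{-\mu t/H})$.

## III. Neural Network Model

### A. Model

Fix $\ell\ge1$ and leak rates $0<w_1\le\dots\le w_\ell\le1$. Index the state as $\xi=(\xi_0,\dots,\xi_\ell)$. Choose any $\ell\times\ell$ orthogonal matrix whose first column is $\ell^{-1/2}\mathbf 1$, and append a zero column. Call the resulting matrix $O$, with columns indexed by $0,\dots,\ell$. Put

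$$J=\operatorname{diag}\big(1+i/\ell\big)_{i=0}^{\ell}+\eta\,\mathbf 1\mathbf 1^T,\qquad \eta=\frac1{32\ell^3},\qquad W=\operatorname{diag}(0,w_1,\dots,w_\ell).$$

The network is

$$\textbf{NN}(\ell):\qquad \frac{d\xi}{dt}=-J^{-1}\big(O^TF(O\xi)+W\xi\big). \tag{6}$$

Its output is the $x$-part of $\xi_0/\sqrt\ell$. Since $I\preceq J\preceq3I$, it is a module network with $N=\ell+1$ and $G\le3$.

The state $\xi_0$ represents the mean of the module inputs, and $\xi_1,\dots,\xi_{\ell-1}$ represent their disagreements. The last state feeds no module. The diagonal of $J$ gives the states different speeds. Its rank-one part allows a leak acting on one state to damp the others.

### B. Comparison With Existing Models

NN$(\ell)$ contains only the types of blocks used in [1]. Different coordinates interact only through $A$ and $C$, and no norm, comparison or product of signals is computed.

The closest algorithm is the parallel restart scheme of Renegar and Grimmer [11]. It also runs several copies of a method, but the copies compare objective values and restart one another. In (6) they communicate only through a constant linear map.

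Running $\ell$ differently tuned networks side by side would leave slow copies in the state and require a circuit to select the output. In (6), every state converges at the accelerated rate.

## IV. Stability Analysis

Let $u^*$ be a zero of $F$, and put $\xi^*=(\sqrt\ell\,u^*,0,\dots,0)$. Then $O\xi^*=(u^*,\dots,u^*)$ and $W\xi^*=0$. In the proofs we translate so that $u^*=0$, and write

$$U=O\xi,\quad f=O^TF(U),\quad \delta_a=\langle F(U_a),U_a\rangle\ge0,\quad \delta=\sum_a\delta_a,\quad V=\tfrac12\langle\xi,J\xi\rangle .$$

Along (6),

$$J\dot\xi=-f-W\xi,\qquad \dot V=-\delta-\langle\xi,W\xi\rangle\le0. \tag{7}$$

### A. Global Convergence

**Theorem 1:** NN$(\ell)$ is admissible. On every solvable instance, degenerate or not, each trajectory converges to an equilibrium.

*Proof:* The vector field is Lipschitz, and (7) shows that trajectories are bounded and that every $\xi^*$ is stable. At an equilibrium, (7) forces $\xi_i=0$ for $i\ge1$. All module inputs then coincide, and row $0$ shows that they are a zero of $F$.

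Along a trajectory, each $\xi_i$ with $i\ge1$ is square integrable, and both $\xi$ and $\dot\xi$ are uniformly continuous. Barbalat's lemma gives $\xi_i\to0$ and then $\dot\xi_i\to0$. Since $f_\ell=0$ and $\eta\ne0$, row $\ell$ gives $\dot\xi_0\to0$. Every cluster point is therefore an equilibrium. Taking one of them as $\xi^*$ in (7) proves convergence. ■

### B. Convergence Rate

**Theorem 2:** Suppose that (4) holds and $\|\xi(0)-\xi^*\|\le R/2$. Then NN$(\ell)$ satisfies

$$\|\xi(t)-\xi^*\|\le5\,e^{-c\gamma t/\ell^{22}}\,\|\xi(0)-\xi^*\|,\qquad \gamma=\max_{1\le j\le\ell}\min\Big\{w_j,\frac{\mu^2}{w_j}\Big\}. \tag{8}$$

In particular, let $q=K^{1/(2\ell)}$ and $w_j=q^{2(j-\ell)-1}$. Then NN$(\ell)$ has overhead $O(\ell^{22}K^{1/(2\ell)})$ on $[1/K,1]$.

The proof works with an index $j$ attaining the maximum in (8). Put $p=\min\{j,\ell-1\}$, and let $\Pi$ be the projection onto the coordinates $0,\dots,p$. Define the unit vector

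$$o=e_j\ \text{ if }j<\ell,\qquad o=\ell^{-1/2}(e_0+\dots+e_{\ell-1})\ \text{ if }j=\ell .$$

**Lemma 2:** There is a matrix $B=\Pi B\Pi$ with $\|B\|_2\le10\ell^2$ such that:

1. all entries of $OBO^T$ are nonnegative;
2. $\Gamma=\Pi(JB-BJ)\Pi$ is symmetric, $\|\Gamma\|_2\le1$, and $\Gamma\succeq\frac{\eta^2}4\Pi-oo^T$.

*Proof:* Let $\theta_0\le\dots\le\theta_p$ and $v_0,\dots,v_p$ be the eigenvalues and orthonormal eigenvectors of $\Pi J\Pi$ on the range of $\Pi$. Put $\lambda_i=1+i/\ell$. Weyl's inequality gives $0\le\theta_k-\lambda_k\le1/(32\ell^2)$. Hence, for $i\ne k$,

$$|\theta_k-\theta_i|\ge\frac1{2\ell},\qquad \frac1{2\ell}\le|\theta_k-\lambda_i|\le1 .$$

The eigenvalue equation reads $(\theta_k-\lambda_i)v_k(i)=\eta\,\mathbf 1^Tv_k$, and $|\mathbf 1^Tv_k|\le\sqrt\ell$. Therefore

$$\sum_{i\ne k}|v_k(i)|\le\frac1{16\sqrt\ell}.$$

After choosing signs, $v_k(k)\ge15/16$ and $\mathbf 1^Tv_k\ge7/8$. The eigenvalue equation now gives $|v_k(i)|\ge\eta/2$ for all $i\le p$. Thus the numbers $c_k=o^Tv_k$ satisfy $|c_k|\ge\eta/2$ and $\sum_kc_k^2=1$.

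Also $\|v_0-e_0\|_2\le1/(8\sqrt\ell)$, and the rows of $O$ are unit vectors. So every entry of $Ov_0$ is at least $1/(2\sqrt\ell)$.

Define

$$S=-\sum_{k\ne i}\frac{c_kc_i}{\theta_k-\theta_i}\,v_kv_i^T,\qquad B=S+8\ell^2v_0v_0^T .$$

The Frobenius norm of $S$ is at most $2\ell$. Hence $\|B\|_2\le10\ell^2$, and each entry of $OBO^T$ is at least $-2\ell+8\ell^2/(4\ell)=0$. Finally, $v_0v_0^T$ commutes with $\Pi J\Pi$, so

$$\Gamma=\sum_kc_k^2\,v_kv_k^T-oo^T .$$

This proves 2). ■

*Proof of Theorem 2:* Fix $T<\infty$, and write $\|\cdot\|_T$ for the norm of $L^2(0,T)$. Put

$$V_0=V(\xi(0)),\qquad \Delta^2=V_0/\gamma,\qquad Z=\|\xi\|_T .$$

We shall prove $Z^2\lesssim\ell^{22}\Delta^2$.

*Step 1: Basic estimates.* By (7), $\|\xi(t)\|^2\le2V_0\le R^2$ and $\int_0^\infty(\delta+\langle\xi,W\xi\rangle)\,dt\le V_0$. Since $\gamma\le\mu$ and the leak rates are ordered,

$$V_0\le\mu\Delta^2,\qquad \sum_{i\ge j}\|\xi_i\|_T^2\le\frac{V_0}{w_j}\le\Delta^2,\qquad \sum_{i\le j}\|w_i\xi_i\|_T^2\le w_jV_0\le\mu^2\Delta^2. \tag{9}$$

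In particular, $\|(I-\Pi)\xi\|_T\le\Delta$ and $\|\Pi W\xi\|_T\le\mu\Delta$.

For any signal $s$, define

$$\widehat s(t)=\mu\int_0^te^{-\mu(t-t')}s(t')\,dt'.$$

This filter is only an analytical device. It does not increase the $L^1$, $L^2$ or supremum norm. Put $h=\xi-\widehat\xi$, so that $d\widehat\xi/dt=\mu h$. Filtering (7) gives

$$\widehat f=-\mu Jh+\mu e^{-\mu t}J\xi(0)-W\widehat\xi. \tag{10}$$

We claim that

$$\|o^Th\|_T^2\lesssim\ell^5\Delta^2. \tag{11}$$

If $j<\ell$, this follows from (9). If $j=\ell$, row $\ell$ of (10) reads

$$(2+\eta)h_\ell+\eta\sqrt\ell\;o^Th=e^{-\mu t}(J\xi(0))_\ell-w_\ell\widehat\xi_\ell/\mu .$$

By (9), every term except the one containing $o^Th$ has norm $\lesssim\Delta$. This gives (11).

*Step 2: The oscillating part.* Monotonicity of $F$ can be applied to two different modules at two different times:

$$\langle F(U_a(t)),U_{a'}(t')\rangle+\langle U_a(t),F(U_{a'}(t'))\rangle\le\delta_a(t)+\delta_{a'}(t').$$

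Apply the filter in $t'$, multiply by $(OBO^T)_{aa'}\ge0$, sum over $a,a'$, and integrate in $t$. The result is

$$\int_0^T\big(\langle f,B\widehat\xi\rangle+\langle\xi,B\widehat f\rangle\big)dt\lesssim\ell^3V_0. \tag{12}$$

Substitute (7) and (10), and integrate the term containing $\dot\xi$ by parts. The left side of (12) becomes

$$\begin{aligned}&\mu\int_0^T\langle\xi,(JB-BJ)h\rangle\,dt-\langle J\xi(T),B\widehat\xi(T)\rangle+\mu\int_0^Te^{-\mu t}\langle\xi,BJ\xi(0)\rangle\,dt\\&\quad-\int_0^T\big(\langle W\xi,B\widehat\xi\rangle+\langle\xi,BW\widehat\xi\rangle\big)dt .\end{aligned}$$

The second and third terms are $O(\ell^2V_0)$. Because $B=\Pi B\Pi$, the last integral involves only $\Pi W\xi$ and its filtered version, and is $O(\ell^2\mu\Delta Z)$.

Next,

$$JB-BJ=\Gamma+(I-\Pi)JB-BJ(I-\Pi).$$

By (9), the last two matrices contribute $O(\ell^2\Delta Z)$ to $\int_0^T\langle\xi,(JB-BJ)h\rangle\,dt$. Since $\Gamma$ is symmetric,

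$$\int_0^T\langle\xi,\Gamma h\rangle\,dt=\int_0^T\langle h,\Gamma h\rangle\,dt+\frac1{2\mu}\langle\widehat\xi(T),\Gamma\widehat\xi(T)\rangle,$$

and the last term is $O(\Delta^2)$. Dividing (12) by $\mu$ therefore gives

$$\int_0^T\langle h,\Gamma h\rangle\,dt\lesssim\ell^3\Delta^2+\ell^2\Delta Z.$$

Lemma 2, (11) and $\|(I-\Pi)h\|_T\le2\Delta$ now yield

$$\|h\|_T^2\lesssim\ell^{11}\Delta^2+\ell^8\Delta Z. \tag{13}$$

*Step 3: The averaged part.* Let $\zeta$ be one of the vectors

$$e_0/\sqrt\ell,\qquad e_0/\sqrt\ell+e_i/\ell\quad(1\le i\le p).$$

Then $\psi=O\zeta$ is a probability vector. At a fixed time $t$, form a probability measure on $\mathcal H$ as follows. Give the point $U_a(t')$ the weight $\psi_a\mu e^{-\mu(t-t')}dt'$, and give the remaining weight $e^{-\mu t}$ to the origin. Its mean is $\bar u=\zeta^T\widehat\xi(t)$, and $\|\bar u\|\le R$. The mean of $F$ under this measure is $\zeta^T\widehat f(t)$.

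Since $F$ is continuous and monotone, there is a point $v$ with $F(v)=\mu(\bar u-v)$, and $\|v\|\le\|\bar u\|$. By (4), $\|v\|\le\|\bar u-v\|$. Average the inequality $\langle F(v)-F(u),v-u\rangle\ge0$ over $u$ with respect to the measure. This gives

$$\mu\|\bar u-v\|^2\le\widehat\delta+\|\zeta^T\widehat f\|\,\|v\|\le\widehat\delta+\|\zeta^T\widehat f\|\,\|\bar u-v\| .$$

As $\|\bar u\|\le2\|\bar u-v\|$, we obtain

$$\|\zeta^T\widehat\xi\|^2\le8\,\widehat\delta/\mu+4\|\zeta^T\widehat f\|^2/\mu^2 .$$

Integrate, and use (9), (10) and $\Pi\zeta=\zeta$. Then $\|\zeta^T\widehat\xi\|_T^2\lesssim\Delta^2+\|h\|_T^2$. The chosen vectors $\zeta$ recover $e_0,\dots,e_p$ with coefficients at most $\ell$. Hence

$$\|\Pi\widehat\xi\|_T^2\lesssim\ell^3\big(\Delta^2+\|h\|_T^2\big). \tag{14}$$

*Step 4: Exponential decay.* We have $Z\le\|h\|_T+\|\Pi\widehat\xi\|_T+\Delta$. By (13) and (14),

$$Z^2\lesssim\ell^{14}\Delta^2+\ell^{11}\Delta Z,\qquad\text{so}\qquad Z^2\lesssim\ell^{22}V_0/\gamma .$$

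Since $V$ is nonincreasing, $TV(\xi(T))\le\frac32Z^2$. Thus $V$ falls by a factor $e^2$ in time $O(\ell^{22}/\gamma)$. The system is autonomous and the condition $2V\le R^2$ is preserved, so this estimate can be repeated. This proves (8).

For the stated leak rates, the intervals $[w_j/q,\,qw_j]$ cover $[1/K,1]$. If $\mu$ lies in one of them, then $\gamma\ge\mu/q$. ■

## V. Lower Bounds

### A. A Lemma on Matrix Families

**Lemma 3:** Let $\mathsf M(\tau)$ be an $N\times N$ matrix, holomorphic near the closed unit disk, with $\|\mathsf M(\tau)\|_2\le G$ on the disk and $G\ge1$. Suppose that

$$\det(sI-\mathsf M(\tau))=\chi(s,\tau)/d(\tau),$$

where the polynomial $\chi$ has degree at most $D\ge1$ in $\tau$, and $d$ has no zero in the disk. Let $\alpha(\tau)$ be the largest real part of an eigenvalue of $\mathsf M(\tau)$. Assume that:

- $\mathsf M(0)$ is singular;
- $\alpha\le0$ on $[-1,1]$;
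- $\alpha(\tau)\le-|\tau|/H$ for real $\tau$ with $1/K\le|\tau|\le1$, where $H\ge1$.

Then

$$H\ge\frac{K^{1/(2D)}}{768N^2G}\qquad\text{and}\qquad H\ge\frac{\log(K/8)}{15G}.$$

*Proof:* *Step 1: The logarithmic bound.* Vesentini's theorem states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [20, Sec. 6.4]. Applied to $e^{\mathsf M(\tau)}$, it shows that $\alpha$ is subharmonic.

In the upper half-disk, the semicircle has harmonic measure $\frac2\pi\arg\frac{1+\tau}{1-\tau}\le2|\tau|$. The lower half-disk is symmetric. Hence

$$\alpha(\tau)\le2G|\tau|. \tag{15}$$

Let $K>8$ and $|\tau|=1/K$. The Poisson kernel of either half-disk at a point $x$ of its diameter is

$$\frac{|\operatorname{Im}\tau|}\pi\Big(\frac1{|x-\tau|^2}-\frac1{|1-x\tau|^2}\Big).$$

It is at least $|\operatorname{Im}\tau|/(3\pi x^2)$ for $2/K\le|x|\le1/4$. Therefore

$$\alpha(\tau)\le\frac{2G}K-\frac{2|\operatorname{Im}\tau|}{3\pi H}\log(K/8).$$

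The mean of $\alpha$ over this circle is at least $\alpha(0)=0$, and the mean of $|\operatorname{Im}\tau|$ is $2/(\pi K)$. The second assertion follows.

*Step 2: Some eigenvalue is small.* Fix a real $\tau_0$ with $1/K\le|\tau_0|\le1$, and let $s_i$ be the eigenvalues of $\mathsf M(\tau_0)$. We claim that

$$L:=\sum_i\frac1{|s_i|}\ge\frac\kappa{|\tau_0|},\qquad \kappa=\frac1{64NG}. \tag{16}$$

Put $\rho=32NG|\tau_0|$. If $\rho>4G$, the claim follows from $|s_i|\le G$.

Otherwise, consider $g(\tau)=\operatorname{tr}(\rho I-\mathsf M(\tau))^{-1}$ on the disk $|\tau|\le\rho/(4G)=8N|\tau_0|$. By (15), $g$ is holomorphic there and $|g|\le2N/\rho$. Schwarz's lemma gives $|g(\tau_0)-g(0)|\le1/(2\rho)$.

At $\tau=0$, one eigenvalue is zero and the others lie in the closed left half-plane. Thus $\operatorname{Re}g(0)\ge1/\rho$. Since $|\rho-s_i|\ge|s_i|$, we get $L\ge|g(\tau_0)|\ge1/(2\rho)$, which is (16).

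*Step 3: A rational function of low degree.* For real $\tau$ with $1/K\le|\tau|\le1$, put

$$\mathsf R(\tau)=-\sum_i\frac1{s_i(\tau)}=\frac{\partial_s\chi(0,\tau)}{\chi(0,\tau)},\qquad \phi(\tau)=\frac{\tau\operatorname{Re}\mathsf R(\tau)}{\kappa^2+\tau^2|\mathsf R(\tau)|^2}.$$

The assumed decay rate and the Cauchy–Schwarz inequality give

$$\operatorname{Re}\mathsf R=\sum_i\frac{-\operatorname{Re}s_i}{|s_i|^2}\ge\frac{|\tau|L^2}{NH}.$$

By (16) and $L\ge|\mathsf R|$, we also have $2\tau^2L^2\ge\kappa^2+\tau^2|\mathsf R|^2$. Consequently,

$$\frac1{2NH}\le\operatorname{sign}(\tau)\,\phi(\tau)\le\frac1{2\kappa}. \tag{17}$$

Since $\mathsf M(0)$ is singular, $\chi(0,\tau)=\tau P(\tau)$ with $\deg P\le D-1$. Let $Q(\tau)=\partial_s\chi(0,\tau)$, which has degree at most $D$. Then

$$\phi=\frac{\operatorname{Re}(Q\overline P)}{\kappa^2|P|^2+|Q|^2}.$$

This is a real rational function with numerator degree at most $2D-1$ and denominator degree at most $2D$. It has no pole in the range considered.

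*Step 4: Alternation.* Put $q=K^{1/(2D)}$. We may assume $q\ge2$, since $H\ge1$. Define

$$\phi_0(\tau)=\sum_{k=1}^D\frac{a_k\tau}{\tau^2+a_k^2},\qquad a_k=q^{1-2k}.$$

Then $\phi_0(a_k)\ge1/2$. For $0\le k\le D$,

$$\phi_0(q^{-2k})\le2(q^{-1}+q^{-3}+\cdots)<3/q .$$

Suppose that $1/(2NH)>6/(\kappa q)$. By (17), the function $\phi-2\phi_0/\kappa$ alternates in sign at the $2D+1$ points $1,q^{-1},\dots,q^{-2D}$. It also alternates at their negatives. It therefore has at least $4D$ real zeros without vanishing identically. But its numerator has degree at most $4D-1$, a contradiction. Hence $H\ge\kappa q/(12N)$, which is the first assertion. ■

### B. Module Networks

The hard instances are unconstrained, with $m=n=1$ and $A=\sigma\in[-1,1]$. For small $b$ and $u$,

$$F(u)=\begin{pmatrix}0&\sigma\\-2\sigma&2\sigma^2\end{pmatrix}u+\begin{pmatrix}0\\2b\end{pmatrix}. \tag{20}$$

The eigenvalues of this matrix satisfy $\nu^2-2\sigma^2\nu+2\sigma^2=0$. When $b=0$, direct substitution gives

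$$\|F(u)\|=\sqrt2\,|\sigma|\,\|u\|\quad\text{near the origin}. \tag{21}$$

**Theorem 3:** An admissible module network with $\ell$ modules, $N$ banks of integrators, gain $G$ and overhead $H$ on $[1/K,1]$ satisfies

$$H\ge\frac{c\,K^{1/(2\ell)}}{N^2G}\qquad\text{and}\qquad H\ge\frac{c\log K}G .$$

*Proof:* We may assume $K>16$. First, $M(0)$ is singular. Otherwise, for small $\sigma\ne0$ and sufficiently small $b$, the network would have an equilibrium in the region where (20) holds. Its output would be $O(|b|)$ uniformly in $\sigma$. This is impossible, since the solution is $b/\sigma$.

Now take $b=0$, so that the origin is an equilibrium. Put

$$\nu(\tau)=\frac{2i\tau}{2+i\tau},\qquad \mathsf M(\tau)=M(\nu(\tau)).$$

On the unit disk, $|\nu(\tau)|\le2$. For real $\tau$, the number $\nu(\tau)$ is an eigenvalue in (20) with $\sigma^2=2\tau^2/(4+\tau^2)$. Thus the eigenvalues of $\mathsf M(\tau)$ are eigenvalues of the network at the origin. Admissibility gives $\alpha(\tau)\le0$.

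By (21), this instance satisfies (4) with $\mu=|\tau|/2$ when $\tau\ne0$. Hence $\alpha(\tau)\le-|\tau|/(2H)$ for $2/K\le|\tau|\le1$.

Finally, $\det(I-\nu M_4)=1$, so

$$\det(sI-M(\nu))=\det\begin{pmatrix}sI-M_1&-M_2\\-\nu M_3&I-\nu M_4\end{pmatrix}. \tag{22}$$

This has degree at most $\ell$ in $\nu$. Multiplying by $(2+i\tau)^\ell$ gives a polynomial of degree at most $\ell$ in $\tau$. Apply Lemma 3 with $D=\ell$, range $K/2$ and overhead $2H$. ■

### C. Arbitrary Rewirings

One may also take the modules apart. Call a network *elementary* if it is assembled, without algebraic loops, from integrators, summators, constant gains, amplifiers $g_Y$ and $D$ weight blocks. Each weight block multiplies by $A$ or $A^T$, and $b$ enters as an input. The wiring is independent of the entries of $A$ and $b$.

For $m=n=1$ and $b=0$, such a network is linear near the origin. Its matrix has the form $M(\sigma)$ of Definition 1, with $M_4$ of size $D$. Let $N$ be the number of its integrators in this case, and define $G$ as before.

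**Theorem 4:** An elementary network that is admissible and has overhead $H$ on $[1/K,1]$ for unconstrained problems satisfies

$$H\ge\frac{c\,K^{1/(2D)}}{N^2G}\qquad\text{and}\qquad H\ge\frac{c\log K}G.$$

*Proof:* The matrix $M(0)$ is singular by the same argument as in Theorem 3. By (21), the instance $A=\sigma\ne0$, $b=0$ satisfies (4) with $\mu=|\sigma|$. By (22), the characteristic polynomial has degree at most $D$ in $\sigma$. Apply Lemma 3 to $\mathsf M(\tau)=M(\tau)$. ■

On unconstrained problems, NN$(\ell)$ has $D=2\ell$ weight blocks. Rewiring inside the modules can therefore improve its exponent by at most a factor of two.

## VI. Special Cases

### A. One Module

For $\dot u=-F(u)$, inequalities (3) and (4) give

$$\frac d{dt}\|u-u^*\|^2\le-\mu^2\|u-u^*\|^2$$

in the ball of radius $R$. On the instance (20) with $b=0$ and $\mu=\sqrt2\,\sigma\le1$, the rate is exactly $\sigma^2=\mu^2/2$. Thus, without bound constraints and with normalized data, the worst-case rate of NN-I is exactly $\mu^2/2$.

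On the same instance, NN-II reads $\dot x=-2\sigma(y+\sigma x)$, $\dot y=\sigma x$ near the origin. It has the same characteristic polynomial. Both networks therefore have overhead at least $2K$.

One extra bank of integrators gives NN$(1)$, whose overhead is $O(\sqrt K)$. By Theorem 3, no bounded number of further banks improves this order at bounded gain.

### B. Logarithmically Many Modules

For large $K$, take $\ell=\lceil\log K/\log\log K\rceil$. Then $K^{1/(2\ell)}\le\sqrt{\log K}$, so Theorem 2 gives polylogarithmic overhead.

Conversely, suppose that $H$, $N$ and $G$ are bounded by a fixed power of $\log K$. Theorem 3 forces $\ell$ to be at least of order $\log K/\log\log K$. Theorem 4 gives the same conclusion for $D$.

Constant overhead is impossible at bounded gain, however many blocks are used. In this respect adaptive restarts [5], [6] are strictly more powerful than constant linear connections.

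### C. Discrete Time and Other Problems

**Theorem 5:** Under the hypotheses of Theorem 2, the stationary iteration

$$\xi^{k+1}=\xi^k-\tfrac14J^{-1}\big(O^TF(O\xi^k)+W\xi^k\big) \tag{23}$$

satisfies (8) with $t=k$ and a different absolute constant $c$. Theorems 3 and 4 also hold for iterations that add the right side of the network equation to the state at each step.

*Proof:* See the Appendix. ■

The proofs of Theorems 1 and 2 and of the rate of (23) use only (3) and, for the rates, (4). These results therefore apply to $F=I-\mathcal T$ for any nonexpansive map $\mathcal T$ on a Euclidean space that has a fixed point. This includes the Douglas–Rachford map and PDHG for general convex problems.

## VII. Conclusion

For normalized LAD problems with a unique primal–dual solution, constant linear connections among $\ell$ modules achieve overhead $K^{1/(2\ell)}$, up to a polynomial in $\ell$. This is optimal among admissible module networks, up to factors polynomial in their size and gain. Near-optimal acceleration is therefore possible without tuning, clocks or restarts, at the cost of additional copies of the weights.

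Three limitations remain. The power $\ell^{22}$ has not been optimized, so the improvement is asymptotic in $K$. For problems with several primal–dual solutions, we proved convergence but no accelerated rate. For arbitrary rewirings, the upper and lower exponents differ by a factor of two.

## Appendix

*Proof of Theorem 5:* By (3), $\|f\|^2\le2\delta$. Hence

$$\|f+W\xi\|^2\le4\big(\delta+\langle\xi,W\xi\rangle\big).$$

Expanding $V$ along (23) gives

$$V(\xi^{k+1})-V(\xi^k)\le-\tfrac18\big(\delta+\langle\xi^k,W\xi^k\rangle\big).$$

Place $\xi^k$ at time $k/4$. Let $\xi(t)$ be the piecewise linear interpolation, and let $\xi^\flat(t)=\xi^k$ on $[k/4,(k+1)/4)$. Evaluate $U$, $f$ and $\delta$ at $\xi^\flat$. Then $J\dot\xi=-f-W\xi^\flat$, both interpolations have squared norm at most $2V_0$, and

$$\int_0^\infty\big(\delta+\langle\xi^\flat,W\xi^\flat\rangle\big)dt\le2V_0,\qquad \|f\|_T^2\le4V_0,\qquad \|\xi-\xi^\flat\|_T^2\le V_0/2 .$$

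The proof of Theorem 2 now applies with the following changes.

1. Every occurrence of $W\xi$ or its filtered version is replaced by the corresponding expression in $\xi^\flat$. Since $V_0\le\Delta^2$, the bounds (9) and (11) hold up to absolute constants.
2. Monotonicity first gives (12) with $\xi^\flat$ in place of $\xi$. Replacing $\xi^\flat$ by $\xi$ costs at most $2\|B\|_2\|f\|_T\|\xi-\xi^\flat\|_T\lesssim\ell^2V_0$. Thus (12) and (13) remain valid.
3. Step 3 bounds the filtered version of $\xi^\flat$. It differs from $\widehat\xi$ by at most $\Delta$ in $L^2$, so (14) remains valid.

It follows that $\|\xi^\flat\|_T^2\lesssim\ell^{22}V_0/\gamma$. Since $V(\xi^k)$ is nonincreasing, Step 4 gives the claimed rate.

For the lower bounds, the eigenvalues of the iteration are $1+s$, where $s$ is an eigenvalue of the corresponding network matrix. Stability gives $|1+s|\le1$, and hence $\operatorname{Re}s\le0$. A rate $\mu/H\le1$ gives

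$$\operatorname{Re}s\le e^{-\mu/H}-1\le-\mu/(2H).$$

The equilibria are unchanged, so Lemma 3 applies with $H$ doubled. ■
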